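\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{The Adaptive Barzilai--Borwein Proximal Gradient Method without Global Smoothness: Counterexamples and an O-minimal Dichotomy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive Barzilai--Borwein proximal gradient method AdaBBNC of Li, Huang and Zhou minimizes the sum of a smooth nonconvex function and a closed convex function without linesearch. Its analysis assumes a globally Lipschitz gradient, which excludes every polynomial of degree above two. We study how far this can be relaxed to a locally Lipschitz gradient. Suppose that the parameters of the method satisfy $\tau+6\theta<4$, as the default values do. We prove that the unmodified method then converges to a stationary point, from every initial point and stepsize, on every coercive problem that is semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. Two examples limit further improvement. First, there is a smooth coercive function, definable with the exponential, on which the method diverges from a suitable initialization for all parameter values. Hence the convergence theorem holds in an o-minimal structure if and only if that structure is polynomially bounded. The same dichotomy holds for the earlier method AdaPGNC. Second, for every $\tau\ge10$, AdaBBNC has a geometrically divergent run on a positive definite quartic form in four variables.
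\end{abstract}

\section{Introduction}

Many models in statistics and machine learning lead to the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}F(x):=f(x)+g(x),
\end{equation}
with $f$ smooth and $g$ closed and convex. The proximal gradient method for \eqref{eq:problem} is
\begin{equation}\label{eq:pgm}
x_{k+1}=\operatorname{prox}_{\alpha_kg}\bigl(x_k-\alpha_k\nabla f(x_k)\bigr).
\end{equation}
Linesearch-free rules compute the stepsize $\alpha_k$ from the curvature observed along earlier steps, and they never reject a step. When $f$ is convex, such rules need only a \emph{locally} Lipschitz gradient. This was shown by Malitsky and Mishchenko \cite{MM20}, and extended to composite problems \cite{LTSP,MM24} and to Barzilai--Borwein (BB) stepsizes \cite{BB,AdaBB}.

For nonconvex $f$, the available analyses of these rules use a global curvature bound. Lan, Li and Xu \cite{LLX} work on a compact set. Yagishita and Ito \cite{YI} assume a global descent inequality of Lipschitz, H\"older or Bregman type. The method AdaPGNC of Ye, Ma, Yang and Zhou \cite{YMYZ} is analyzed for globally Lipschitz $\nabla f$. Iwade, Takahashi and Takeda \cite{ITT} recently removed global smoothness for $g=0$, but their rule takes a global weak convexity constant as input. The Rosenbrock function has no such constant.

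Li, Huang and Zhou \cite{LHZ} proposed AdaBBNC, a more aggressive relative of AdaPGNC that uses the long BB stepsize and two parameters $\tau\ge0$ and $\theta\in[0,1)$. They prove an $\mathcal O(\epsilon^{-2})$ complexity bound when $\nabla f$ is globally $L$-Lipschitz and $\tau\le2\theta/[\overline\alpha L-2]_+$, where $\overline\alpha$ is an a priori bound on the stepsizes. However, three of their four test problems are quartic polynomials, for which no $L$ exists. The method solves these with the default values $(\tau,\theta)=(1,0.1)$, and solves one of them even with $\tau=100$. Remark~3 of \cite{LHZ} asks for a theory closer to this behavior.

Polynomials are definable in o-minimal structures, and this property often replaces global smoothness. On coercive definable problems with locally Lipschitz gradient, convergence is known under a linesearch \cite{JKM}. For $g=0$ it is also known for nonsummable stepsizes below a threshold that depends on the problem and the initial point \cite{Josz}; see also \cite{JL}. These results hold in every o-minimal structure, and their stepsize restrictions keep the iterates in a sublevel set. AdaBBNC has no such protection. It accepts a step that overshoots into a region of higher curvature, where it may overshoot again. For other methods without linesearch, divergence of this kind has been exhibited on functions glued from infinitely many pieces \cite{PB,VP}. Those examples leave open what happens on definable problems.

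\subsection{Our Contributions}

We determine the o-minimal structures in which AdaBBNC can do without global smoothness, for all parameters with $\tau+6\theta<4$. Throughout, $\nabla f$ is locally Lipschitz and $F$ is bounded below.

Theorem~\ref{thm:main} treats problems definable in a polynomially bounded structure, with parameters in this range. It shows that the gradient mapping tends to zero along a subsequence. If $F$ is also coercive, the iterates have finite length and converge to a stationary point. No safeguard is added, and the initial stepsize is arbitrary. The main difficulty is to prove that the iterates are bounded. We show that escape to infinity would force the stepsize to decay faster than every power of the distance reached, whereas the curvature grows only polynomially.

Theorem~\ref{thm:exp} shows that polynomial boundedness is necessary. It gives a $C^\infty$ function, definable with the exponential and within $1/2$ of $\|x\|^2$, on which one run increases the objective at every iteration and tends to infinity. Theorem~\ref{thm:quartic} shows that a bound on $\tau$ is necessary too: for each $\tau\ge10$ there is a divergent run on a positive definite quartic form. Table~\ref{tab:summary} summarizes the results. We do not settle polynomially bounded problems in the remaining range, where $\tau+6\theta\ge4$ and $\tau<10$.

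\begin{table}[htbp]
\centering\small
\caption{Guarantees and counterexamples for AdaBBNC. Here $\G_k$ is the gradient mapping.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Result & Problem class & Parameters & Conclusion\\
\midrule
\cite{LHZ} & globally $L$-smooth & $\tau\le2\theta/[\overline\alpha L-2]_+$ & $\min_{k\le N}\|\G_k\|=\mathcal O(N^{-1/2})$\\
Theorem~\ref{thm:main}(i) & polynomially bounded structure & $\tau+6\theta<4$ & $\liminf_k\|\G_k\|=0$\\
Theorem~\ref{thm:main}(ii) & the same, and coercive & $\tau+6\theta<4$ & $\{x_k\}$ converges\\
Theorem~\ref{thm:exp} & definable with $\exp$, coercive & all & divergent example\\
Theorem~\ref{thm:quartic} & positive definite quartic forms & $\tau\ge10$ & divergent example\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation and Organization}

\paragraph*{Notation.} Norms are Euclidean, $|V|$ is the Lebesgue measure of $V\subset\R$, and $1/0=+\infty$. We write $\partial F=\nabla f+\partial g$ and call $x$ stationary if $0\in\partial F(x)$. The function $F$ is coercive if $F(x)\to\infty$ as $\|x\|\to\infty$. The letter $C$ denotes positive constants that may change from line to line. They may depend on the problem and on the run, but not on the iteration index.

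\paragraph*{Organization.} Section~\ref{sec:method} recalls the method and the facts we need about definable functions. Section~\ref{sec:analysis} proves convergence, Section~\ref{sec:examples} constructs the two examples, and Section~\ref{sec:conclusion} concludes.

\section{The Method and the Problem Class}\label{sec:method}

\begin{definition}[O-minimal structure \cite{vdD,vdDM}]
An o-minimal structure on the real field is a collection of subsets of the spaces $\R^n$, called definable sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections, and its subsets of $\R$ are finite unions of points and intervals. A function is definable if its graph over its domain is. The structure is \emph{polynomially bounded} if every definable $w:\R\to\R$ satisfies $|w(t)|\le t^p$ for some $p$ and all large $t$.
\end{definition}

The semialgebraic sets and the globally subanalytic sets form polynomially bounded structures. The structure $\R_{\exp}$ generated by the exponential function is o-minimal \cite{Wilkie}. By a theorem of Miller \cite{Miller}, every o-minimal structure on the real field either is polynomially bounded or defines the exponential.

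\begin{assumption}\label{ass}
The functions in \eqref{eq:problem} satisfy the following conditions.
\begin{enumerate}
\item[{\rm(i)}] $g:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex.
\item[{\rm(ii)}] $f:\R^n\to\R$ is differentiable and $\nabla f$ is locally Lipschitz.
\item[{\rm(iii)}] $\inf F>-\infty$.
\item[{\rm(iv)}] $f$ and $g$ are definable in one polynomially bounded o-minimal structure.
\end{enumerate}
\end{assumption}

Under this assumption the graph of $\partial F$ is definable. We use three standard facts \cite{vdD,vdDM}.
\begin{enumerate}
\item[(D1)] The domain of a definable function of one variable splits into finitely many points and open intervals, and on each of the intervals the function is $C^1$ and monotone. In a definable family, the number of pieces is uniformly bounded.
\item[(D2)] A definable family of nonempty sets has a definable selection.
\item[(D3)] If $w$ is definable and bounded near $+\infty$, then $tw'(t)\to0$. If $w(t)\to0$ and the structure is polynomially bounded, then $|w(t)|\le t^{-\delta}$ for some $\delta>0$ and all large $t$.
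\end{enumerate}
We also need a chain rule. If a curve $x(\cdot)$ and the function $F\circ x$ are differentiable at $t$, then
\begin{equation}\label{eq:chain}
(F\circ x)'(t)=\ip{\xi}{x'(t)}\qquad\text{for every }\xi\in\partial F(x(t)).
\end{equation}
Indeed, $F(x(t+h))-F(x(t))\ge h\ip{\xi}{x'(t)}+o(h)$ for both signs of $h$.

We now recall AdaBBNC \cite[Algorithm~1]{LHZ}. Its inputs are $x_0\in\R^n$, $\alpha_0>0$, $\tau\ge0$, $\theta\in[0,1)$, and a nonnegative sequence $\{\rho_k\}$ with $P:=\sum_k\rho_k<\infty$. Write $s_k=x_{k+1}-x_k$. For $k\ge1$, the method computes
\begin{gather*}
L_k=\frac{\|\nabla f(x_k)-\nabla f(x_{k-1})\|}{\|s_{k-1}\|},\qquad
\ell_k=\frac{2\bigl(f(x_k)-f(x_{k-1})-\ip{\nabla f(x_k)}{s_{k-1}}\bigr)}{\|s_{k-1}\|^2},\\
B_k=\frac{\ip{\nabla f(x_k)-\nabla f(x_{k-1})}{s_{k-1}}}{\|s_{k-1}\|^2},\qquad
H_k(\tau,\theta)=L_k^2+\frac{(2+\tau)\ell_k}{2\alpha_{k-1}}-\frac{\tau+\theta}{\alpha_{k-1}^2}+\frac{\tau B_k}{\alpha_{k-1}}.
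\end{gather*}
Here $1/B_k$ is the long BB stepsize. The iterates follow \eqref{eq:pgm} with
\begin{equation}\label{eq:rule}
\alpha_k=\begin{cases}
\min\bigl\{\sqrt{1+\rho_{k-1}}\,\alpha_{k-1},\ 1/L_k\bigr\},&\text{if }\ell_k\le0\text{ or }H_k(\tau,\theta)\le0;\\[3pt]
\min\bigl\{\sqrt{1+\rho_{k-1}}\,\alpha_{k-1},\ H_k(\tau,\theta)^{-1/2}\bigr\},&\text{otherwise.}
\end{cases}
\end{equation}
The gradient mapping is $\G_k=-s_k/\alpha_k$. If $\G_k=0$, then $x_k$ is stationary and the method stops. We therefore consider only runs with $\G_k\ne0$ for all $k$.

AdaPGNC \cite{YMYZ} uses the first line of \eqref{eq:rule} when $\ell_k\le0$. When $\ell_k>0$, it takes the minimum of $\sqrt{1+\rho_{k-1}}\,\alpha_{k-1}$, $1/(\sqrt2L_k)$ and $\sqrt{\alpha_{k-1}/(2\ell_k)}$.

\section{Convergence Analysis}\label{sec:analysis}

Assumption~\ref{ass} is in force throughout this section. After translating $x$ and adding a constant to $f$, we may assume that $g(0)<\infty$ and $\inf F=0$. Put
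\[
m=2+\tau,\qquad\sigma=1-\theta,
\]
so that $\tau+6\theta<4$ is equivalent to $m<6\sigma$. This condition is not needed before Lemma~\ref{lem:lyap}.

For $k\ge1$, the optimality condition of the proximal step gives $v_k:=\G_{k-1}-\nabla f(x_{k-1})\in\partial g(x_k)$. Define
\begin{gather*}
F_k=F(x_k),\qquad\xi_k=\nabla f(x_k)+v_k\in\partial F(x_k),\qquad d_k=\alpha_k\|\xi_k\|,\\
r_k=\max\{1,\alpha_k/\alpha_{k+1}\},\qquad R_k=\max\{3,\|x_0\|,\dots,\|x_k\|,d_1,\dots,d_k\}.
\end{gather*}
Thus $r_k$ is the factor by which the stepsize is cut, and $R_k$ measures how far the run has gone. By \eqref{eq:rule},
\begin{equation}\label{eq:growth}
r_k\alpha_{k+1}\le\sqrt{1+\rho_k}\,\alpha_k.
\end{equation}
We first localize the stepsize bounds of \cite[Proposition~1]{LHZ}.

\begin{proposition}[Stepsize bounds]\label{prop:step}
We have $\alpha_k\le e^{P/2}\alpha_j$ whenever $j\le k$. There is $p>0$ such that $\alpha_k\ge R_k^{-p}$ for all $k\ge1$.
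\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:growth}. Let $\Lambda(R)$ be one plus the least Lipschitz constant of $\nabla f$ on $\{\|x\|\le R\}$. This function is definable and nondecreasing, so $\Lambda(R)\le R^C$ for $R\ge3$. Fix $k$, and put $\Lambda=\Lambda(R_k)$ and $\underline\alpha=\min\{\alpha_0,1/(4m\Lambda)\}$. For $1\le j\le k$ we have $L_j,|\ell_j|,|B_j|\le\Lambda$. If $\alpha_{j-1}\ge\underline\alpha$, then
\[
H_j(\tau,\theta)\le\Lambda^2+2m\Lambda/\underline\alpha\le\underline\alpha^{-2},
\]
and \eqref{eq:rule} gives $\alpha_j\ge\underline\alpha$. By induction $\alpha_k\ge\underline\alpha$, which proves the second claim.
\end{proof}

The next lemma collects the one-step estimates. Inequality \eqref{eq:a} is \cite[Lemma~12]{MM24}. Inequality \eqref{eq:b} is the computation behind \cite[Lemma~4]{YMYZ} and \cite[Lemma~2]{LHZ}, applied separately for each sign of $\ell_{k+1}$. Inequality \eqref{eq:c} controls the distance from the origin, corrected by a Bregman distance of $g$:
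\[
X_k=\|x_k\|^2+2\alpha_kD_k,\qquad D_k=g(0)-g(x_k)+\ip{v_k}{x_k}\ge0.
\]

\begin{lemma}\label{lem:step}
For each $k\ge1$ there is $(m_k,\sigma_k)\in\{(2,1),(m,\sigma)\}$ such that
\begin{align}
\|\G_k\|&\le\|\xi_k\|,\label{eq:a}\\
\|\xi_{k+1}\|^2&\le(r_k^2-\sigma_k)\|\xi_k\|^2+m_k(F_k-F_{k+1})/\alpha_k,\label{eq:b}\\
X_{k+1}/(1+\rho_k)&\le X_k-2\alpha_k\ip{\xi_k}{x_k}+d_k^2.\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
We have $\G_k-\xi_k=v_{k+1}-v_k$. Monotonicity of $\partial g$ gives $\ip{\G_k-\xi_k}{\G_k}\le0$, and \eqref{eq:a} follows.

The definitions of $B_{k+1}$ and $\ell_{k+1}$ and the convexity of $g$ give
\[
(1-\alpha_kB_{k+1})\|\G_k\|^2=\ip{\xi_{k+1}}{\G_k}\le\frac{F_k-F_{k+1}}{\alpha_k}+\frac{\alpha_k\ell_{k+1}}2\|\G_k\|^2.
\]
Since $\|\xi_{k+1}-\G_k\|=\alpha_kL_{k+1}\|\G_k\|$, we also have
\[
\|\xi_{k+1}\|^2=(\alpha_k^2L_{k+1}^2-1)\|\G_k\|^2+(2+\tau')\ip{\xi_{k+1}}{\G_k}-\tau'\ip{\xi_{k+1}}{\G_k}
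\]
for any $\tau'\ge0$. Use the inequality for the first inner product and the identity for the second. For any $\theta'$, this yields
\begin{equation}\label{eq:H}
\|\xi_{k+1}\|^2\le\bigl(\alpha_k^2H_{k+1}(\tau',\theta')-1+\theta'\bigr)\|\G_k\|^2+(2+\tau')\frac{F_k-F_{k+1}}{\alpha_k},
\end{equation}
with equality when $g=0$. Take $(\tau',\theta')=(0,0)$ if $\ell_{k+1}\le0$, and $(\tau',\theta')=(\tau,\theta)$ otherwise. In both cases \eqref{eq:rule} gives $H_{k+1}(\tau',\theta')\le\alpha_{k+1}^{-2}$. The coefficient of $\|\G_k\|^2$ is therefore at most the nonnegative number $r_k^2-1+\theta'$, and \eqref{eq:a} gives \eqref{eq:b}.

Finally, $g(x_k)-g(x_{k+1})\le\ip{v_k}{x_k-x_{k+1}}$ implies $D_{k+1}-D_k\le\ip{v_{k+1}-v_k}{x_{k+1}}$. Hence
\[
\|x_k-\alpha_k\xi_k\|^2=\|x_{k+1}+\alpha_k(v_{k+1}-v_k)\|^2\ge\|x_{k+1}\|^2+2\alpha_k(D_{k+1}-D_k).
\]
Together with $\alpha_{k+1}\le(1+\rho_k)\alpha_k$, this proves \eqref{eq:c}.
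\end{proof}

If $F$ were homogeneous of degree $a$, Euler's identity would turn the inner product in \eqref{eq:c} into $aF_k$. The following substitute holds far from the origin. It is in the spirit of the radial derivative estimates of \cite{KMP}.

\begin{lemma}[Euler inequality at infinity]\label{lem:euler}
For every rational $a>0$ there are $\delta>0$ and $R_*\ge1$ with the following property. If $\|x\|\ge R_*$, $\xi\in\partial F(x)$ and $\|x\|\|\xi\|\ge1$, then
\begin{equation}\label{eq:euler}
\ip{\xi}{x}\ge aF(x)\,\mathbf 1_{\{F(x)\ge\|x\|^a\}}-\|x\|^{1-\delta}\|\xi\|.
\end{equation}
If $F$ is coercive, then $\|x\|\|\xi\|\ge1$ for all $\xi\in\partial F(x)$ once $\|x\|$ is large enough.
\end{lemma}

\begin{proof}
Consider definable curves with $\|x(t)\|=t$ and $\xi(t)\in\partial F(x(t))$ for large $t$, and put $\phi=F\circ x$. Applying (D3) to the coordinates of $x(t)/t$ gives $x'(t)-x(t)/t\to0$. By \eqref{eq:chain},
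\begin{equation}\label{eq:radial}
t\phi'(t)=\ip{\xi(t)}{x(t)}+o\bigl(t\|\xi(t)\|\bigr).
\end{equation}

Let $h(t)\in[0,1]$ be the supremum of $0$ and the numbers
\[
\min\Bigl\{1,\ \frac{aF(x)\mathbf 1_{\{F(x)\ge t^a\}}-\ip{\xi}{x}}{t\|\xi\|}\Bigr\},\qquad\|x\|=t,\quad\xi\in\partial F(x),\quad t\|\xi\|\ge1.
\]
The function $h$ is definable, so by (D3) it suffices to show that $h(t)\to0$. Suppose not. By (D1) and (D2), there are curves as above along which $t\|\xi\|\ge1$, the fraction stays above a positive constant, and the indicator is constant.

If the indicator is $0$, note that $\phi\ge0$ is eventually nondecreasing or bounded. Thus $t\phi'\ge-o(1)$, and \eqref{eq:radial} gives $-\ip{\xi}{x}\le o(t\|\xi\|)$. If the indicator is $1$, the definable function $t\phi'/\phi$ has a limit, which lies in $[a,+\infty]$ because $\phi\ge t^a$. Thus
\[
a\phi\le(1+o(1))\,t\phi'=\ip{\xi}{x}+o(t\|\xi\|).
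\]
Both cases contradict the choice of the curves.

If the last claim failed, there would be curves as above with $t\|\xi(t)\|<1$. Then \eqref{eq:radial} gives $\phi(t)=\mathcal O(\ln t)$. But coercivity and (D3), applied to $1/\phi$, show that $\phi$ grows at least like a positive power of $t$.
\end{proof}

The error term in \eqref{eq:euler} accumulates in proportion to $\sum_kd_k$. We now show that this sum is almost linear in $R_N$, however many iterations have been taken. The first step of the proof is the talweg argument of D'Acunto and Kurdyka \cite{DK}.

\begin{lemma}[Length bound]\label{lem:length}
For all $N\ge1$ we have $\sum_{k=1}^Nd_k\le CR_N(\ln R_N)^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: nearly critical values.} For $R,t>0$, let
\[
V(R,t)=\{F(x):\|x\|\le R\text{ and }\|\xi\|\le t\text{ for some }\xi\in\partial F(x)\}.
\]
By (D1), these sets have a uniformly bounded number of connected components. We claim that
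\begin{equation}\label{eq:talweg}
\sum_{j\in\mathbb Z}2^{-j}|V(R,2^j)|\le CR,
\end{equation}
with $C$ independent of $R$. For $y\in Y:=\bigcup_tV(R,t)$, let $\mu(y)=\inf\{t:y\in V(R,t)\}$. For $\epsilon>0$, use (D2) to select $x(y)$ and $\xi(y)\in\partial F(x(y))$, definably in $(R,\epsilon,y)$, such that
\[
\|x(y)\|\le R,\qquad F(x(y))=y,\qquad\|\xi(y)\|\le\mu(y)+\epsilon.
\]
Each coordinate of $x(\cdot)$ has a uniformly bounded number of monotone $C^1$ pieces, so $\int_Y\|x'(y)\|\,dy\le CR$. By \eqref{eq:chain}, $1\le(\mu(y)+\epsilon)\|x'(y)\|$ for all but finitely many $y$. Letting $\epsilon\downarrow0$ gives $\int_Y\mu(y)^{-1}dy\le CR$. Since $\sum_j2^{-j}\mathbf 1_{V(R,2^j)}(y)\le2/\mu(y)$, we obtain \eqref{eq:talweg}.

\emph{Step 2: descent between stepsize cuts.} Put $R=R_N$ and $\eta=\sigma/(2m)$. Call $k$ \emph{regular} if $r_k^2\le1+\eta$ and $\rho_k\le\eta$. By \eqref{eq:growth} and Proposition~\ref{prop:step},
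\[
\prod_{k=1}^{N-1}r_k\le e^{P/2}\alpha_1/\alpha_N\le CR^p.
\]
As $\sum_k\rho_k<\infty$, at most $C\ln R$ indices below $N$ are not regular. Cutting after each of them splits $\{1,\dots,N\}$ into at most $C\ln R$ blocks.

Let $w_k=\alpha_k\|\xi_k\|^2$ and $U_k=mF_k+(1-\eta)w_k$. For regular $k$, we have $\alpha_k\ge(1-\eta)\alpha_{k+1}$, and $\frac m{m_k}(r_k^2-\sigma_k)\le\theta+m\eta/2$ for both values of $(m_k,\sigma_k)$. Multiplying \eqref{eq:b} by $\alpha_km/m_k\ge\alpha_k$ gives
\[
(1-\eta)w_{k+1}\le(\theta+m\eta/2)w_k+m(F_k-F_{k+1}).
\]
Since $\eta+m\eta/2\le\sigma/2$, it follows that $U_{k+1}\le U_k-\sigma w_k/2$. Within one block, the intervals
\[
I_k=(U_k-\sigma w_k/2,\ U_k]\subset[mF_k,\ mF_k+w_k]
\]
are therefore pairwise disjoint.

\emph{Step 3: summation over a block.} Let $J_j$ be the set of indices in the block with $2^{j-1}<\|\xi_k\|\le2^j$. For $k\in J_j$ we have $F_k\in V(R,2^j)$ and $w_k\le W_j:=\min\{2^jR,C4^j\}$. So $I_k$ lies in the set $mV(R,2^j)+[0,W_j]$, whose measure is at most $m|V(R,2^j)|+CW_j$. By disjointness,
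\[
\sum_{k\in J_j}d_k\le2^{1-j}\sum_{k\in J_j}w_k\le C2^{-j}|V(R,2^j)|+C\min\{R,2^j\}.
\]
Only $j$ with $2^{j-1}<R^{1+p}$ occur, because $\|\xi_k\|=d_k/\alpha_k\le R^{1+p}$. Summing over these $j$ and using \eqref{eq:talweg}, we see that each block contributes at most $CR\ln R$.
\end{proof}

The Lyapunov functions of \cite{YMYZ,LHZ} combine the objective with the step length. Ours also contains the distance $X_k$. Its coefficients depend on a number $b$, which will be the exponent at which $\alpha_k$ decays relative to $R_k$.

\begin{lemma}[Lyapunov inequality]\label{lem:lyap}
Suppose that $m<6\sigma$, and let $b\ge0$. There are $\nu\in\{0,2\}$ and $\kappa,\gamma>0$ with
\begin{equation}\label{eq:params}
\gamma b<2,\qquad m-\nu<2\kappa(b+2),
\end{equation}
such that $\E_k:=\kappa X_k+d_k^2+\nu\alpha_kF_k$ satisfies, for all $k\ge1$,
\begin{equation}\label{eq:lyap}
\frac{\E_{k+1}}{1+\rho_k}\le r_k^\gamma\E_k+\varepsilon_k,\qquad
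\varepsilon_k:=\min\bigl\{(m-\nu)\alpha_kF_k,\ \sqrt{m\alpha_kF_k}\,d_{k+1}\bigr\}-2\kappa\alpha_k\ip{\xi_k}{x_k}.
\end{equation}
\end{lemma}

\begin{proof}
We first choose the parameters so that \eqref{eq:params} holds and
\begin{equation}\label{eq:scalar}
\kappa+r^{\nu/2}(1-\sigma r^{-2})\le r^\gamma\qquad\text{for all }r\ge1.
\end{equation}
If $b<1$, take $(\nu,\kappa,\gamma)=(2,\sigma,2)$. Then $m-2<6\sigma-2\le4\sigma$ gives \eqref{eq:params}. The left side of \eqref{eq:scalar} is $r+\sigma(r-1)/r\le2r-1\le r^2$.

If $b\ge1$, choose $c>b$ with $m<6\sigma(b+2)/(c+2)$, and take $(\nu,\kappa,\gamma)=(0,3\sigma/(c+2),2/c)$. Then \eqref{eq:params} holds. Minimizing over $r$ and using $\ln c\ge2(c-1)/(c+1)$, we get
\[
r^{-2}+\frac2c\ln r\ge\frac{1+\ln c}c\ge\frac3{c+2}.
\]
Hence $\kappa-\sigma r^{-2}\le\sigma\gamma\ln r\le r^\gamma-1$, which is \eqref{eq:scalar}.

Now write $r=r_k$. Multiplying \eqref{eq:b} by $\alpha_k^2/r^2$ and using \eqref{eq:growth} and $\sigma_k\ge\sigma$ gives
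\[
\frac{d_{k+1}^2}{1+\rho_k}\le(1-\sigma r^{-2})d_k^2+\frac{m_k\alpha_k}{r^2}(F_k-F_{k+1}).
\]
This remains true if we replace $m_k$ by $\nu$ and add $Z:=\min\{(m-\nu)\alpha_kF_k/r^2,\ d_{k+1}^2\}$ on the right. Indeed, if $F_k<F_{k+1}$, the replacement only increases the right side, since $\nu\le m_k$. If $F_k\ge F_{k+1}$, the replacement lowers the right side by at most $(m-\nu)\alpha_kF_k/r^2$ and leaves it nonnegative, so adding either entry of $Z$ suffices.

Move the term with $F_{k+1}$ to the left, multiply by $r^{\nu/2}$, and use \eqref{eq:growth} again:
\[
\frac{d_{k+1}^2+\nu\alpha_{k+1}F_{k+1}}{1+\rho_k}\le r^{\nu/2}(1-\sigma r^{-2})d_k^2+\nu\alpha_kF_k+rZ.
\]
We have $rZ\le(m-\nu)\alpha_kF_k$. Bounding the minimum by the geometric mean also gives $rZ\le\sqrt{m\alpha_kF_k}\,d_{k+1}$. Adding $\kappa$ times \eqref{eq:c} and applying \eqref{eq:scalar} proves \eqref{eq:lyap}.
\end{proof}

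\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\tau+6\theta<4$. For any $x_0$, any $\alpha_0>0$ and any nonnegative summable $\{\rho_k\}$, AdaBBNC either stops at a stationary point or has the following properties.
\begin{enumerate}
\item[{\rm(i)}] $\liminf_{k\to\infty}\|\G_k\|=0$.
\item[{\rm(ii)}] If $F$ is coercive, then $\inf_k\alpha_k>0$, $\sum_k\|x_{k+1}-x_k\|<\infty$, and $\{x_k\}$ converges to a stationary point. Moreover, $\min_{k\le N}\|\G_k\|=o(1/N)$.
\end{enumerate}
The same conclusions hold for AdaPGNC.
\end{theorem}

\begin{proof}
Assume that $F$ is coercive or that $\inf_k\|\G_k\|>0$. By Lemma~\ref{lem:euler} or by \eqref{eq:a}, respectively, $\|x_k\|\|\xi_k\|\ge1$ whenever $\|x_k\|$ is large enough. We show that $\{R_k\}$ is bounded. Suppose instead that $R_k\to\infty$, and put
\[
b=\liminf_{k\to\infty}\frac{\ln(1/\alpha_k)}{\ln R_k}.
\]
Proposition~\ref{prop:step} gives $0\le b\le p$. For each $\epsilon>0$ there is $C_\epsilon$ such that
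\begin{equation}\label{eq:decay}
\alpha_k\le C_\epsilon R_k^{-b+\epsilon}\qquad\text{for all }k\ge1.
\end{equation}
Take $\nu,\kappa,\gamma$ from Lemma~\ref{lem:lyap}, and a rational $a\in(0,b+2)$ with $m-\nu\le2\kappa a$. Take $\delta$ and $R_*$ from Lemma~\ref{lem:euler}. Enlarge $R_*$ so that \eqref{eq:euler} applies to every pair $(x_k,\xi_k)$ with $\|x_k\|\ge R_*$, and decrease $\delta$ so that
\[
0<\delta<\min\{1/2,\ (b+2-a)/2,\ 2-\gamma b\}.
\]

We claim that
\begin{equation}\label{eq:error}
\varepsilon_k\le CR_k^{1-\delta}(d_k+d_{k+1}).
\end{equation}
There are three cases.
\begin{itemize}
\item If $\|x_k\|\ge R_*$ and $F_k\ge\|x_k\|^a$, use the first entry of the minimum in \eqref{eq:lyap}. Then \eqref{eq:euler} and $m-\nu\le2\kappa a$ give $\varepsilon_k\le2\kappa R_k^{1-\delta}d_k$.
\item If $\|x_k\|\ge R_*$ and $F_k<\|x_k\|^a$, then \eqref{eq:decay} gives $\alpha_kF_k\le CR_k^{2-2\delta}$, and \eqref{eq:euler} gives $-\alpha_k\ip{\xi_k}{x_k}\le R_k^{1-\delta}d_k$. Use the second entry of the minimum.
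\item If $\|x_k\|<R_*$, then $\alpha_k|\ip{\xi_k}{x_k}|\le R_*d_k$. Since $D_k\ge0$,
\[
F_k\le f(x_k)-\ip{\nabla f(x_k)}{x_k}+g(0)+\ip{\xi_k}{x_k}\le C+R_*\|\xi_k\|.
\]
Thus $\alpha_kF_k\le CR_k\le CR_k^{2-2\delta}$, and we use the second entry again.
\end{itemize}
This proves \eqref{eq:error}.

Let $T_k=\alpha_k^\gamma R_k^{1-\delta}d_k$. Multiply \eqref{eq:lyap} by $(1+\rho_k)\alpha_{k+1}^\gamma$, and use \eqref{eq:growth} and \eqref{eq:error}:
\[
\alpha_{k+1}^\gamma\E_{k+1}\le(1+\rho_k)^{1+\gamma/2}\alpha_k^\gamma\E_k+C(T_k+T_{k+1}).
\]
Since $\prod_k(1+\rho_k)<\infty$, we obtain $\alpha_N^\gamma\E_N\le C+C\sum_{k\le N}T_k$. By \eqref{eq:decay}, $T_k\le CR_k^{1-\gamma b-3\delta/4}d_k$. By Lemma~\ref{lem:length}, the indices with $2^{j-1}<R_k\le2^j$ therefore contribute at most $Cj^22^{j(2-\gamma b-3\delta/4)}$ to $\sum_kT_k$. The exponent is positive, so summing over $j$ gives
\[
\alpha_N^\gamma\E_N\le CR_N^{2-\gamma b-\delta/2}\qquad\text{for all }N\ge1.
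\]
For large $N$, there is $k$ with $1\le k\le N$ such that $R_N$ equals $\|x_k\|$ or $d_k$. Then $R_N^2\le C\E_k$, $R_k=R_N$ and $\alpha_N\le C\alpha_k$. Hence $\alpha_N^\gamma R_N^2\le CR_N^{2-\gamma b-\delta/2}$, that is,
\[
\alpha_N\le CR_N^{-b-\delta/(2\gamma)}.
\]
This contradicts the definition of $b$. So $\{R_k\}$ is bounded.

Proposition~\ref{prop:step} and Lemma~\ref{lem:length} now give $\inf_k\alpha_k>0$ and $\sum_kd_k<\infty$. By \eqref{eq:a}, the series $\sum_k\|s_k\|$, $\sum_k\|\xi_k\|$ and $\sum_k\|\G_k\|$ all converge. This rules out $\inf_k\|\G_k\|>0$ and proves (i). In the coercive case, it shows that $\{x_k\}$ converges, and the limit is stationary because $\xi_k\to0$ and $\partial F$ has a closed graph. Finally,
\[
\frac N2\min_{k\le N}\|\G_k\|\le\sum_{k\ge\lfloor N/2\rfloor}\|\G_k\|\to0.
\]

The stepsize rule was used only through \eqref{eq:growth}, Proposition~\ref{prop:step} and \eqref{eq:b}. For AdaPGNC, set $\tau=\theta=0$. Its rule gives \eqref{eq:growth} and $H_{k+1}(0,0)\le\alpha_{k+1}^{-2}$, hence \eqref{eq:b}. The induction in Proposition~\ref{prop:step} also applies, because $1/(\sqrt2\Lambda)$ and $\sqrt{\underline\alpha/(2\Lambda)}$ are at least $\underline\alpha$.
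\end{proof}

\begin{remark}
The default parameters of \cite{LHZ} have $\tau+6\theta=1.6$. Part (ii) covers the Rosenbrock, symmetric matrix factorization and box-constrained quadratic problems tested there, and part (i) covers the matrix completion problem. The rate $o(1/N)$ follows from finite length as in \cite{Josz}. It holds for each fixed run and is not claimed to be uniform over problems.
\end{remark}

\section{Counterexamples}\label{sec:examples}

Both examples have $g=0$. Replacing $(f,\alpha_0)$ by $(cf,\alpha_0/c)$ with $c>0$ leaves the iterates unchanged, so they can be rescaled to any prescribed initial stepsize. Auxiliary symbols in this section are local to each proof.

\subsection{A Function Definable with the Exponential}

When the gradient norm grows very fast, the stepsize $1/L_k$ produces steps of nearly constant length. We let such steps cycle through the vertices of a slowly twisting simplex that drifts to infinity. Definability prevents us from prescribing the function separately near each iterate. We therefore place the iterates on five definable curves and prescribe values and gradients compatibly along those curves.

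\begin{theorem}\label{thm:exp}
There are a $C^\infty$ function $f:\R^{21}\to\R$, definable in $\R_{\exp}$ and satisfying $|f(x)-\|x\|^2|\le1/2$, a point $x_0$ and a stepsize $\alpha_0>0$ with the following property. For all $\tau\ge0$, $\theta\in[0,1)$ and nonnegative $\{\rho_k\}$, AdaBBNC and AdaPGNC generate the same sequence, along which $f(x_k)$ increases strictly to $+\infty$ and $\|\nabla f(x_k)\|\to\infty$.
\end{theorem}

\begin{proof}
\emph{The curves.} For large real $t$, put
\[
A(t)=2^{-t(t+1)/2},\qquad S(t)=2+2^{1-t},\qquad Q(t)=-1+2^{-t-1}S(t-1).
\]
These will be the stepsize, the squared step length, and the inner product of consecutive steps. They satisfy
\begin{equation}\label{eq:ASQ}
A(t)=2^{-t}A(t-1),\qquad S(t)-2^{1-t}Q(t)+2^{-2t}S(t-1)=S(t-1).
\end{equation}
Define
\begin{align*}
c_1(t)&=2\sqrt t\,\bigl(\ln(1+1/t)+2A(t)\ln t\bigr),\\
c_2(t)&=2+\ln^2(1+1/t)-S(t)-2t^{-1/2}c_1(t),\\
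c_3(t)&=2+\ln^2(1+2/t)-S(t)-S(t+1)-2Q(t+1).
\end{align*}
All three functions tend to $0$. Let $\{u_j^i:1\le i\le4,\ j\in\mathbb Z/5\mathbb Z\}$ be an orthonormal basis of $\R^{20}$, and set
\[
z_j(t)=t^{-1/2}u_j^1+c_1(t-1)u_{j-1}^1+\tfrac12u_j^2+c_2(t-1)u_{j-1}^2+\tfrac12u_j^3+c_3(t-2)u_{j-2}^3+c_4(t)u_j^4,
\]
where $c_4(t)>0$ is chosen so that $\|z_j(t)\|=1$. Since $c_4(t)^2\to1/2$, these curves are smooth and definable in $\R_{\exp}$ on some interval $(t_0,\infty)$. Comparing indices modulo $5$ gives
\begin{gather*}
\ip{z_j(t)}{z_{j+1}(t+1)}=t^{-1/2}c_1(t)+\tfrac12c_2(t),\qquad
\ip{z_j(t)}{z_{j+2}(t+2)}=\tfrac12c_3(t),\\
\ip{z_j'(t)}{z_{j+1}(t+1)}=-\tfrac12t^{-3/2}c_1(t).
\end{gather*}
Let $\Gamma_j(t)=(\ln t,z_j(t))\in\R^{21}$ and $\Delta_j(t)=\Gamma_{j+1}(t+1)-\Gamma_j(t)$. The definitions of $c_2$, $c_3$ and $c_1$ give, respectively,
\begin{equation}\label{eq:curves}
\|\Delta_j(t)\|^2=S(t),\qquad\ip{\Delta_{j+1}(t+1)}{\Delta_j(t)}=Q(t+1),\qquad\ip{\Delta_j(t)}{\Gamma_j'(t)}=-\frac{2A(t)\ln t}t.
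\end{equation}
For the second identity we used $\|\Gamma_{j+2}(t+2)-\Gamma_j(t)\|^2=S(t)+S(t+1)+2Q(t+1)$. Since $\|\Gamma_j(t)\|^2=1+\ln^2t$, the third identity says that
\[
n_j(t):=-\Delta_j(t)/A(t)-2\Gamma_j(t)
\]
is orthogonal to $\Gamma_j'(t)$.

\emph{The function.} Let $\chi$ be a $C^\infty$ cutoff, equal to $0$ for $t\le t_0+1$ and to $1$ for $t\ge t_0+2$. The usual construction from $e^{-1/t}$ is definable in $\R_{\exp}$. For $x=(y,z)\in\R\times\R^{20}$ and $t=e^y$, define
\[
h(x)=\chi(t)\sum_{j\in\mathbb Z/5\mathbb Z}\frac{\ip{z}{u_j^4}^2}{c_4(t)^2}\,\ip{n_j(t)}{x-\Gamma_j(t)},\qquad f(x)=\|x\|^2+\frac{h(x)}{1+h(x)^2},
\]
with $h(x)=0$ for $t\le t_0$. Then $f$ is $C^\infty$, definable in $\R_{\exp}$, and within $1/2$ of $\|x\|^2$.

Take $x=\Gamma_j(t)$ with $t>t_0+2$. The summands with index other than $j$ vanish at $x$ together with their gradients. In the $j$th summand, the first factor equals $1$ and the second equals $0$. The gradient of the second factor is $n_j(t)$, because $n_j(t)\perp\Gamma_j'(t)$. Hence
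\begin{equation}\label{eq:data}
f(\Gamma_j(t))=1+\ln^2t,\qquad\nabla f(\Gamma_j(t))=-\Delta_j(t)/A(t).
\end{equation}

\emph{The run.} Fix a large integer $k_0$, and start from $x_0=\Gamma_{k_0}(k_0)$ with $\alpha_0=A(k_0)$. We show by induction that $x_k=\Gamma_t(t)$ and $\alpha_k=A(t)$ for $t=k_0+k$. Suppose this holds for $k-1$. Then \eqref{eq:data} gives $x_k=\Gamma_t(t)$. By \eqref{eq:curves},
\[
\tfrac12\ell_kS(t-1)=\ln^2t-\ln^2(t-1)+Q(t)/A(t).
\]
The right side tends to $-\infty$, so $\ell_k<0$ if $k_0$ is large enough. By \eqref{eq:ASQ} and \eqref{eq:curves},
\[
L_k^2=\frac{\|\Delta_t(t)-2^{-t}\Delta_{t-1}(t-1)\|^2}{A(t)^2S(t-1)}=\frac1{A(t)^2}.
\]
Since $A(t)<\alpha_{k-1}$, both methods choose $\alpha_k=1/L_k=A(t)$. The assertions now follow from \eqref{eq:data} and $\|\Delta_t(t)\|^2\ge2$.
\end{proof}

In this run, the local convexity test $\ell_k\le0$ is passed at every iteration. Combining the example with Theorem~\ref{thm:main} gives the dichotomy.

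\begin{corollary}\label{cor:dichotomy}
Fix an o-minimal structure on the real field, parameters with $\tau+6\theta<4$, and a nonnegative summable $\{\rho_k\}$. The following statements are equivalent.
\begin{enumerate}
\item[{\rm(a)}] In every dimension, for all definable $f$ and $g$ satisfying Assumption~\ref{ass}{\rm(i)--(iii)} with $F$ coercive, and for all $x_0$ and $\alpha_0>0$, AdaBBNC stops at or converges to a stationary point.
\item[{\rm(b)}] The structure is polynomially bounded.
\end{enumerate}
The same equivalence holds for AdaPGNC.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} shows that (b) implies (a). If (b) fails, the exponential is definable by Miller's theorem \cite{Miller}. The function of Theorem~\ref{thm:exp} is then definable, so (a) fails.
\end{proof}

\subsection{A Quartic Form for Large \texorpdfstring{$\tau$}{tau}}

The two branches of \eqref{eq:rule} weigh a change of the objective by different factors in \eqref{eq:b}, namely $2$ and $2+\tau$. The next run exploits this by ascending in the first branch and descending in the second. Prescribing a self-similar orbit and interpolating it by a polynomial is a technique known from counterexamples for quasi-Newton methods \cite{Dai,Mascarenhas}.

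\begin{theorem}\label{thm:quartic}
For every $\tau\ge10$ and $\theta\in[0,1)$ there are a homogeneous quartic polynomial $f$ on $\R^4$, positive away from the origin, and a point $x_0\ne0$ with the following property. For $\alpha_0=1$ and any nonnegative $\{\rho_k\}$, the iterates of AdaBBNC satisfy $\|x_{k+2}\|^2=\frac53\|x_k\|^2$ for all $k$, and both $f(x_k)$ and $\|\nabla f(x_k)\|$ tend to infinity.
\end{theorem}

\begin{proof}
\emph{The orbit.} For $u\in[0,4/5]$, put
\[
q=\frac{403-6u}{123}>3,\qquad S_0=q-1+2u,\qquad S_1=\frac{13}3-q>0.
\]
There is $u\in(0,4/5)$ such that
\begin{equation}\label{eq:u}
\frac{2+\tau}{12}(4-5u)=\frac53S_0-\theta S_1.
\end{equation}
Indeed, at $u=0$ the left side is at least $4$ and the right side is at most $1400/369<4$. At $u=4/5$ the left side is zero and the right side is positive. Fix such a $u$.

The function $q-1-\frac35(q-\frac43)^2$ decreases for $q\ge3$ and equals $837/75645>0$ at $q=403/123$. So there is $z>0$ with $z^2=q-(1-u)^2-\frac35(q-\frac43)^2$. Identify $\R^4$ with $\mathbb C^2$, put $\lambda=\sqrt{5/3}$, and define
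\[
x_0=(1,0),\qquad x_1=\bigl(1-u+\mathrm i(q-\tfrac43)/\lambda,\ z\bigr),\qquad x_{k+2}=\mathrm i\lambda x_k.
\]
In the real inner product, $\|x_1\|^2=q$, $\ip{x_0}{x_1}=1-u$, $\ip{x_1}{x_2}=q-\frac43$ and $\ip{x_k}{x_{k+2}}=0$. Hence the steps $s_k=x_{k+1}-x_k$ satisfy
\begin{equation}\label{eq:gram}
\|s_0\|^2=S_0,\quad\|s_1\|^2=S_1,\quad\|s_2\|^2=\tfrac53S_0,\quad\ip{s_0}{s_1}=-\tfrac13-u,\quad\ip{s_1}{s_2}=q-\tfrac43-\tfrac53u.
\end{equation}
We prescribe the stepsizes $a_k=(3/5)^{\lceil k/2\rceil}$, the gradients $p_k=-s_k/a_k$, and the values $\phi_k=\frac14\ip{p_k}{x_k}$. Then
\[
\phi_0=\frac u4,\qquad\phi_1=\frac59,\qquad\phi_{k+2}=\lambda^4\phi_k,\qquad p_{k+2}=\mathrm i\lambda^3p_k.
\]

\emph{The polynomial.} Since $z>0$, the vectors $x_0,\dots,x_3$ form a real basis. Let $y_0,\dots,y_3$ be the coordinates of $x$ in this basis, and set
\[
f(x)=\sum_{j=0}^3y_j^3\bigl(\ip{p_j}{x}-3\phi_jy_j\bigr)+M\sum_{0\le i<j\le3}y_i^2y_j^2.
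\]
Differentiation gives $f(x_k)=\phi_k$ and $\nabla f(x_k)=p_k$ for $k\le3$. These identities extend to all $k$ by homogeneity, because $x_{k+4}=-\lambda^2x_k$. The second sum is nonnegative and vanishes only on the four coordinate axes. On the $j$th axis, the first sum equals $\phi_jy_j^4$ with $\phi_j>0$. By compactness of the unit sphere, $f$ is positive away from the origin when $M$ is large.

\emph{The run.} It remains to check that \eqref{eq:rule} returns $\alpha_k=a_k$. For $k=1$, \eqref{eq:gram} gives
\begin{gather*}
\tfrac12\ell_1S_0=\phi_1-\phi_0+\tfrac53\ip{s_0}{s_1}=-\tfrac{23}{12}u<0,\\
\|s_1-\tfrac35s_0\|^2-S_0=S_1+\tfrac65(\tfrac13+u)-\tfrac{16}{25}S_0=\frac{403-6u-123q}{75}=0.
\end{gather*}
Since $p_1-p_0=-\frac53(s_1-\frac35s_0)$, we get $L_1=5/3$ and $\alpha_1=3/5$. For $k=2$,
\[
\tfrac12\ell_2S_1=\phi_2-\phi_1+\tfrac53\ip{s_1}{s_2}\ge-\tfrac59+\tfrac53(q-\tfrac83)>0.
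\]
Relation \eqref{eq:H} is an equality because $g=0$. Taking it at index $1$ and multiplying by $\alpha_1^2$ gives
\[
\tfrac53S_0=\bigl(\alpha_1^2H_2(\tau,\theta)-1+\theta\bigr)S_1+\frac{2+\tau}{12}(4-5u).
\]
By \eqref{eq:u}, $\alpha_1^2H_2(\tau,\theta)=1$. The second branch of \eqref{eq:rule} thus gives $\alpha_2=\alpha_1=a_2$. Shifting $k$ by two multiplies $L_k$, $\ell_k$, $B_k$ and $1/a_k$ by $\lambda^2$, and $H_k$ by $\lambda^4$. By induction, $\alpha_k=a_k$ for all $k$.
\end{proof}

\begin{remark}
The form in Theorem~\ref{thm:quartic} is coercive, and by Euler's identity its minimizer is its only stationary point. The success of $\tau\in\{20,50,100\}$ on the matrix factorization problem in \cite{LHZ} therefore cannot be explained by a theorem covering all coercive quartics and all initializations. The example makes no claim about globally $L$-smooth problems.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

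For $\tau+6\theta<4$, AdaBBNC converges on all coercive definable problems with locally Lipschitz gradient exactly when the underlying o-minimal structure is polynomially bounded. AdaPGNC obeys the same dichotomy. For $\tau\ge10$, AdaBBNC can already diverge on a positive definite quartic form. The exact parameter boundary for polynomial problems remains open. Our examples use particular initial points, and we do not know whether divergence can occur from a set of positive measure.

\end{document}
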